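\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{property}{Property}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{eg}{Example}

\newcommand{\bigO}{\mathcal{O}}
\newcommand{\Search}{\texttt{Search}}
\newcommand{\Direct}{\texttt{Direct\_Elimination}}
\newcommand{\Linear}{\texttt{Linear\_Elimination}}

\title{Reducing Binary CSPs with Functional Constraints\\
by Simultaneous Substitution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\emph{Functional constraints} allow variables to be eliminated from a binary
constraint satisfaction problem. Zhang and Yap proved that their elimination
algorithm takes $\bigO(ed^2)$ time, for $e$ constraints over domains of size at
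most $d$. We obtain the same reduction and bound by a simpler argument,
\emph{simultaneous substitution}. Two plain graph searches select root
variables, every variable is tabulated as a partial function of a root, and the
reduced problem is written down directly. Each input constraint is used in just
one formula, so the bound needs no amortized analysis, strongly connected
components or topological sorting. The output is equivalent to the input. It is
in canonical functional form under the hypothesis used by Zhang and Yap, that
all newly produced functional constraints are trivially functional. We also give
a short proof that their original procedure evaluates the same formulas and
meets the same bound.
\end{abstract}

\section{Introduction}

In a Constraint Satisfaction Problem (CSP), the value of one variable often
determines the value of another. A constraint with this property, such as
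$y=x^2+1$, is called functional. Such constraints are frequent in Constraint
Logic Programming, where passing an argument already creates an equation.

Functional constraints can be handled by local consistency \citep{vHDT92,Dav95}.
\citet{ZY11} instead substitute the determined variables away. Their main
theorem (Theorem~2 there) states that their algorithm \Linear{} takes
$\bigO(ed^2)$ time on a binary CSP with $e$ constraints and domains of size at
most $d$. Their Theorem~3, whose proof is omitted, adds that the output is in
canonical functional form if all newly produced functional constraints are
trivially functional.

\Linear{} changes the network while traversing it, so a constraint produced by
one substitution may be substituted again. To limit this, Zhang and Yap order
the variables by topologically sorting the strongly connected components of a
graph. They then follow each constraint through the run, and show by a case
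analysis that a variable which replaces another is never itself replaced.

In this paper, we leave the input network unchanged. The idea is to split the
variables into blocks, each determined by its first variable, the root. A
constraint inside a block helps to express one variable as a function of the
root, at cost $\bigO(d)$. A constraint between two blocks is rewritten in terms
of their roots, at cost $\bigO(d^2)$. Adding these costs is the entire analysis.
It is valid for \emph{every} choice of blocks, so the time bound no longer
depends on a good ordering. The choice matters only for how much is eliminated,
and running one graph search twice makes a good choice.

The resulting Theorem~\ref{th:direct} gives the time bound, equivalence, and the
canonical form under the hypothesis above. Since the theorem of Zhang and Yap
names a particular procedure, we also prove it for that procedure
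(Theorem~\ref{th:linear}), and show that its output is given by our formulas. No
result of their paper is used.

Section~\ref{sec:prelim} fixes notation. Simultaneous substitution is the subject
of Section~\ref{sec:subst}, and the two theorems are proved in
Section~\ref{sec:algo}. Section~\ref{sec:related} describes what we owe to earlier
work, and Section~\ref{sec:concl} concludes.

\section{Preliminaries}
\label{sec:prelim}

A binary CSP $P=(N,D,C)$ has a set $N$ of $n$ variables, a domain $D_i$ of at
most $d$ values for each $i\in N$, and a set $C$ of $e$ constraints. A constraint
on distinct variables $i,j$ is a relation $c_{ij}\subseteq D_i\times D_j$, and
$c_{ji}$ is the same constraint read backwards. We write $x_i$ for the value of
$i$, and $c_{ij}(a,b)$ for $(a,b)\in c_{ij}$. Constraints on the same pair are
merged by intersection. Two CSPs are \emph{equivalent} if the same assignments
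satisfy them. Variables that occur in no constraint are disregarded, as is
implicit in any bound of the form $\bigO(ed^2)$. Thus $n\le 2e$.

\begin{definition}
A constraint $c_{ij}$ is \emph{functional on $j$} if each $a\in D_i$ has at most
one \emph{support}, that is, at most one $b$ with $c_{ij}(a,b)$. It is
\emph{bi-functional} if it is functional on both its variables.
\end{definition}

There is an \emph{arc} $i\to j$ if the input problem has a constraint $c_{ij}$
functional on $j$. \emph{Reachable} always means reachable along zero or more of
these arcs.

As in \citep{ZY11}, testing a tuple and finding a support in a functional
constraint take constant time. We take the arcs as given. If only the matrices
of the constraints are given, one scan finds the arcs and tabulates the supports
in $\bigO(ed^2)$ time, so every $\bigO(ed^2)$ bound below still holds.

The next two notions are from \citep{ZY11}.

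\begin{definition}
\label{def:canonical}
A CSP is in \emph{canonical functional form} if, whenever a constraint $c_{ij}$
is functional on $j$, either $j$ occurs in no other constraint, or $c_{ij}$ is
bi-functional and $i$ occurs in no other constraint.
\end{definition}

\begin{definition}
A constraint $c_{ij}$ functional on $j$, in a problem derived from the input, is
\emph{trivially functional} if $j$ is reachable from $i$.
\end{definition}

\section{Simultaneous Substitution Using Functional Constraints}
\label{sec:subst}

We first describe the reduction for an arbitrary choice of roots.

\begin{definition}
A \emph{decomposition} of $P$ is a partition of $N$ into sequences, called
\emph{blocks}, in which every variable except the first of its block has an arc
from an earlier variable of that block. The first variable of a block is its
\emph{root}. A constraint is \emph{internal} if its variables are in the same
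block, and \emph{crossing} otherwise.
\end{definition}

For each variable $k$ of a block with root $r$, in order, we define a partial
function $f_k$ from $D_r$ to $D_k$. Let $f_r$ be the identity. For $k\ne r$, put
\begin{equation}
\label{eq:internal}
f_k(a)=b \iff c_{jk}(f_j(a),b)
\text{ for every $c_{jk}\in C$ with $j$ before $k$ in the block.}
\end{equation}
Here and below, a condition containing an undefined value is false. One of the
constraints in~\eqref{eq:internal} is functional on $k$, so at most one $b$
qualifies.

\begin{definition}
The \emph{reduced problem} of a decomposition has the variables and domains of
$P$. Its constraints are the equation $x_k=f_k(x_r)$ for each non-root $k$ with
root $r$, and
\begin{equation}
\label{eq:crossing}
c_{jk}\bigl(f_j(x_r),\,f_k(x_s)\bigr)
\end{equation}
for each crossing constraint $c_{jk}$, where $r$ and $s$ are the roots of $j$ and
$k$.
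\end{definition}

Since \eqref{eq:crossing} is a constraint on two roots, a non-root occurs only in
its own equation. In this sense all the non-roots have been eliminated.

\begin{property}
\label{prop:reduce}
For any decomposition with $e'$ crossing constraints, the reduced problem is
equivalent to $P$ and can be computed in $\bigO(ed+e'd^2)$ time.
\end{property}

\begin{proof}
Fix an assignment $x$. Suppose that $x_j=f_j(x_r)$ for all $j$ before $k$ in a
block with root $r$. By \eqref{eq:internal}, the constraints between these
variables and $k$ hold exactly when $x_k=f_k(x_r)$. By induction along the
blocks, $x$ satisfies all internal constraints exactly when it satisfies all the
equations. In that case \eqref{eq:crossing} just says $c_{jk}(x_j,x_k)$. This
proves equivalence.

Every input constraint occurs in exactly one instance of \eqref{eq:internal} or
\eqref{eq:crossing}. To find $f_k(a)$, take the only candidate $b$ from a
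constraint in \eqref{eq:internal} that is functional on $k$, and test it against
the others. Over all $a$, this costs $\bigO(d)$ per internal constraint. A radix
sort groups the crossing constraints by their pairs of roots in $\bigO(n+e)$
time. Tabulating \eqref{eq:crossing}, and intersecting within each group, costs
$\bigO(d^2)$ per crossing constraint.
\end{proof}

\begin{eg}
Let all domains be $\{1,\dots,5\}$ and let the constraints be
\[
x_2=x_1+1,\quad x_3=x_2+1,\quad x_1+x_3\ne6,\quad x_5=x_4+1,\quad x_3\le x_5.
\]
Take the blocks $\langle1,2,3\rangle$ and $\langle4,5\rangle$. Then
$f_2(a)=f_5(a)=a+1$ for $a\le4$, and $f_3(a)=a+2$ for $a\in\{1,3\}$. The one
crossing constraint becomes $f_3(x_1)\le f_5(x_4)$, that is,
$c_{14}=\{(1,2),(1,3),(1,4),(3,4)\}$.
\end{eg}

\section{Elimination Algorithms}
\label{sec:algo}

\subsection{Direct Elimination}

A decomposition is found by the ordinary graph search of
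Figure~\ref{fig:direct}, which reads an ordering $O$ of the variables. It marks
each variable once and examines each arc once, so it takes $\bigO(n+e)$ time. Its
blocks form a decomposition, because a non-root enters $L$ through an arc from an
earlier variable of its block.

\begin{figure}[ht]
\hrule\medskip
\begin{tabbing}
xxx\=xxx\=xxx\=xxx\=\kill
\textbf{algorithm} \Search$(O)$ \{ \quad // all variables start unmarked\\
\>\textbf{for} each $i$ of $O$ in turn, \textbf{if} $i$ is unmarked \{\\
\>\>Open a new block; $L\leftarrow\{i\}$;\\
\>\>\textbf{while} ($L\ne\emptyset$) \{\\
\>\>\>Remove some $j$ from $L$, mark it, and append it to the block;\\
\>\>\>$L\leftarrow L\cup\{k \mid j\to k \text{ and $k$ is unmarked}\}$;\\
\} \} \}\\[1.5ex]
\textbf{algorithm} \Direct$(P)$ \{\\
1.\>Run \Search{} on any ordering, obtaining the roots $s_1,\dots,s_m$ in this order;\\
2.\>Run \Search{} on an ordering that begins with $s_m,\dots,s_1$;\\
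3.\>Return the reduced problem of the decomposition found in line 2;\\
\}
\end{tabbing}
\hrule
\caption{Elimination by two searches and one simultaneous substitution.}
\label{fig:direct}
\end{figure}

Between blocks, the marked variables are exactly those reachable from the part of
$O$ read so far. Hence \emph{the roots are the variables that are not reachable
from any earlier variable of $O$}. We call them the roots of $O$, and we call $O$
\emph{separating} if none of its roots is reachable from another.

\begin{property}
\label{prop:reverse}
If $O$ has the roots $s_1,\dots,s_m$ in this order, then every ordering $O'$ that
begins with $s_m,\dots,s_1$ is separating.
\end{property}

\begin{proof}
Every variable is reachable from some $s_t$, so the roots of $O'$ are among the
roots of $O$. Let $r$ and $s$ be distinct roots of $O'$. In one of the two
orderings $r$ precedes $s$. As $s$ is a root of that ordering, it is not
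reachable from $r$.
\end{proof}

\begin{theorem}
\label{th:direct}
For every binary CSP, \Direct{} returns in $\bigO(ed^2)$ time an equivalent CSP
in which each non-root occurs in just one constraint, which is functional on it.
The output is in canonical functional form if all its newly produced functional
constraints are trivially functional.
\end{theorem}

\begin{proof}
Lines 1 and 2 take $\bigO(n+e)$ time, so the first statement follows from
Property~\ref{prop:reduce}. An equation $x_k=f_k(x_r)$ meets
Definition~\ref{def:canonical} in both directions, since it is functional on $k$
and is the only constraint on $k$. Every other constraint joins two roots. By
Property~\ref{prop:reverse} neither root is reachable from the other. If this
constraint were functional, it would therefore be newly produced and not
trivially functional, contrary to the hypothesis.
\end{proof}

This completes the proof of the reduction. The finer bound of
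Property~\ref{prop:reduce} also saves a factor of $d$ in Corollary~3 of
\citep{ZY11}.

\begin{corollary}
\label{cor:one}
Suppose that every variable of a binary CSP is reachable from some one variable.
Given the arcs and constant-time access to supports, satisfiability can be
decided in $\bigO(ed)$ time.
\end{corollary}

\begin{proof}
In line 2, the root of that variable's block reaches every variable, so by
Property~\ref{prop:reverse} it is the only root. Hence $e'=0$, and there is a
solution exactly when all the $f_k(a)$ are defined for some $a$.
\end{proof}

\subsection{The Algorithm of Zhang and Yap}

We now show that the original procedure performs the same reduction within the
same bound. Figure~\ref{fig:linear} states it in our notation. The composition
$c_{jk}\circ c_{ij}$ consists of the pairs $(a,c)$ such that $c_{ij}(a,b)$ and
$c_{jk}(b,c)$ for some $b$. In line~7, a missing $c_{ik}$ is first created as
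$D_i\times D_k$. Arcs still refer to the input.

\begin{figure}[ht]
\hrule\medskip
\begin{tabbing}
xxx\=xxx\=xxx\=xxx\=xxx\=\kill
\textbf{algorithm} \Linear$(P)$ \{\\
1.\>Compute a functional elimination ordering $O$;\\
2.\>\textbf{for} each $i$ of $O$ in turn, \textbf{if} $i$ is not eliminated \{ \quad // the round of $i$\\
3.\>\>$L\leftarrow\{k\mid c_{ik}\in C \text{ and } i\to k\}$;\\
4.\>\>\textbf{while} ($L\ne\emptyset$) \{\\
5.\>\>\>Remove some $j$ from $L$ and declare it eliminated;\\
6.\>\>\>\textbf{for} each $c_{jk}\in C$ with $k\ne i$ \{\\
7.\>\>\>\>$c_{ik}\leftarrow c_{ik}\cap(c_{jk}\circ c_{ij})$; delete $c_{jk}$ from $C$;\\
8.\>\>\>\>\textbf{if} $j\to k$ \textbf{then} $L\leftarrow L\cup\{k\}$;\\
\} \} \} \}
\end{tabbing}
\hrule
\caption{The elimination algorithm of \citet{ZY11}.}
\label{fig:linear}
\end{figure}

The ordering in line~1 lists the strongly connected components of the graph of
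arcs in topological order, which takes $\bigO(n+e)$ time
\citep{Tar72}.\footnote{This is the ordering constructed in \citep{ZY11}. Read
literally, their Definition~6 asks for a path from each variable to every later
one. Such an ordering need not exist. When it does, it has one root and so is
separating too.}
It is separating: a root is not reachable from an earlier one, and if it were
reachable from a later one, the two would share a component and the later would
be reachable from the earlier. We use nothing else about it, so the single search
and reversal of Property~\ref{prop:reverse} may take its place.

\begin{theorem}
\label{th:linear}
For every binary CSP, \Linear{} takes $\bigO(ed^2)$ time, and its output is the
reduced problem of a decomposition found by \Search$(O)$. The same holds if
line~1 uses the ordering of Property~\ref{prop:reverse}.
\end{theorem}

\begin{proof}
\emph{The traversal.} Say that a variable is \emph{visited} when its round begins
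or when it is removed from $L$. We show by induction that the visits are the
markings of a run of \Search$(O)$. Assume this up to the present visit, to $j$ in
the round of $i$. Then no root has been eliminated, so each previously eliminated
variable still has its root as its only neighbour. Consider an arc $j\to k$ with
$k\ne i$. As $O$ is separating, $k$ is not a root. If $k$ has been visited, its
only neighbour was visited even earlier and is not $j$, so $c_{jk}$ is gone. If
$k$ has not been visited, $c_{jk}$ has never been deleted. Thus the visit adds to
$L$ exactly the unvisited $k$ with $j\to k$, as \Search{} does.

\emph{The time.} Line~7 increases the number of neighbours of no variable except
$i$. So each variable, when visited, has at most as many neighbours as in the
input, and line~7 is executed at most $2e$ times. The same count pays for line~3,
and for indexing the constraints of $i$ by neighbour at the start of its round.
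A constraint can only shrink while it is present, and subsets and compositions of
partial functions are partial functions. Hence, by induction, $c_{ik}$ is
functional on $k$ from the moment $k$ enters $L$. Line~7 therefore costs
$\bigO(d^2)$: for each $a\in D_i$, find its support $b$ in $c_{ij}$ and intersect
row $a$ of $c_{ik}$ with row $b$ of $c_{jk}$, or clear the row if there is no $b$.

\emph{The output.} Let $h_j$ be the partial function given by $c_{ij}$ when $j$ is
eliminated, and the identity if $j$ is a root. Line~7 replaces $x_j$ by
$h_j(x_i)$. This commutes with intersection and keeps each end of a constraint in
its block. So when $k$ is eliminated, $c_{ik}$ is the conjunction of
$c_{jk}(h_j(x_i),x_k)$ over the input constraints $c_{jk}$ with $j$ before $k$ in
the block. By \eqref{eq:internal} and induction, $h_k=f_k$. Each crossing
constraint ends with both its variables expressed through their roots, which
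gives \eqref{eq:crossing}.
\end{proof}

Property~\ref{prop:reduce} and the proof of Theorem~\ref{th:direct} now apply to
the output of \Linear. It is equivalent to the input, and it is in canonical
functional form under the same hypothesis, which is Theorem~3 of \citep{ZY11}.
That hypothesis cannot be dropped for either algorithm.

\begin{eg}
Over the domain $\{1,2\}$, take $x_1=x_2$, $x_1\le x_3$, $x_3\le x_2$ and
$x_3\le x_4$. Up to exchanging 1 and 2, the blocks are $\langle1,2\rangle$,
$\langle3\rangle$ and $\langle4\rangle$. The output is $x_1=x_2$, $x_1=x_3$ and
$x_3\le x_4$. The new constraint $x_1=x_3$ is functional, and both its variables
occur elsewhere.
\end{eg}

\section{Related Work}
\label{sec:related}

We discuss work on functional constraints first, and then the graph search.

\subsection{Functional Constraints in CSP}

The closest work is \citep{ZY11}, with its preliminary version \citep{ZYLM08}.
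The reduction, the canonical form, the $\bigO(ed^2)$ bound and the idea of
working outwards from the variables that will remain are all theirs. So is the
figure of $2e$ substitutions in the proof of Theorem~\ref{th:linear}, which we
obtain by counting neighbours. Our contribution is the description of the output
by \eqref{eq:internal} and \eqref{eq:crossing}, and the observation that
evaluating it directly removes the need for that count and for their ordering.
For bi-functional constraints, elimination in $\bigO(ed)$ time goes back to
\citet{ZYJ99}. There the arcs are symmetric, so every ordering is separating.

\citet{Dav95} uses root sets, and orderings in which every non-root has an arc
from an earlier variable. Our decompositions are such orderings arranged in
blocks. His pivot consistency algorithm passes constraints from a variable to a
predecessor, last variable first, and takes $\bigO(n^2d^2)$ time. Solving a
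problem by trying the values of its roots also appears there and in
\citep{CCGM11}. Corollary~\ref{cor:one} is the one-root case of that idea.
Accessing a variable through a function of another, as in \eqref{eq:crossing}, is
the principle of views \citep{ST05}.

\subsection{Finding Roots by Graph Search}

Using one search to order a second is familiar from the algorithm of Kosaraju and
Sharir for strongly connected components \citep{Sha81}. It is also folklore that
if some vertex reaches all the others, then so does the last starting vertex of a
complete search. Property~\ref{prop:reverse} is this ``mother vertex'' argument
for several roots, and we claim no novelty for it as a fact about graphs.

\section{Conclusion}
\label{sec:concl}

The reduction of Zhang and Yap can be written as two formulas, one for the
constraints inside a block and one for the constraints between blocks. Every
input constraint occurs in them once, which gives the $\bigO(ed^2)$ bound for all
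binary CSPs, and equivalence follows by one induction. Two ordinary searches make
the roots mutually unreachable. This yields the canonical functional form
whenever the newly produced functional constraints are trivially functional.

\end{document}
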